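\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cB}{\mathcal{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Minimax Regret for the DTR Bandit\\ at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the DTR bandit problem of Hu and Kallus, a two-stage dynamic treatment regime is learned online under linear $Q$-functions, a margin condition with exponent $\alpha$, and an eigenvalue condition on the features of the optimal regime. Let $\kappa$ be the ratio of the squared feature bound to that eigenvalue; for well-conditioned features it is of the order of the dimension. With no further assumption, we give a least-squares algorithm whose regret after $T\ge\kappa$ rounds is $O(\kappa^{(1+\alpha)/2}T^{(1-\alpha)/2})$ for $\alpha<1$ and $O(\kappa\log(eT/\kappa))$ for $\alpha=1$. There is no additive burn-in term, and we prove lower bounds that match jointly in $T$ and $\kappa$. For $\alpha>1$ the regret is $O(\kappa\log\kappa)$ uniformly in $T$, against a lower bound of $\Omega(\kappa)$, which closes the $\log T$ gap in the earlier result. For any number of stages, a second algorithm without tuning parameters attains the one-stage rate up to an additive term independent of $T$.
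\end{abstract}

\section{Introduction}

A dynamic treatment regime (DTR) chooses a first treatment from a patient's baseline features and a second treatment from the response to the first \citep{murphy}. When the regime is learned while patients are treated, each decision affects both an outcome and the data available later. \citet{hk} formalized this as the DTR bandit. Under linear $Q$-functions, a margin condition and an eigenvalue condition, they proved regret of order $T^{(1-\alpha)/2}$ for $\alpha<1$ and $\log T$ for $\alpha\ge1$.

Their theorem leaves two questions. For $\alpha>1$ the known lower bound is constant in $T$, so it is unclear whether regret has to grow. The dependence on the size of the model is also undetermined. If the $d$-dimensional features have norm at most $x_{\max}$ and the eigenvalue in question is $\phi$, then $\kappa=x_{\max}^2/\phi$ is at least $2d$. At $\alpha=1$, their explicit bound is at least of order
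\[
\kappa^4(\log d)^{3/2}\log T+\kappa^8(\log d)^2,
\]
and so is uninformative until $T$ exceeds $\kappa^8$.

We show that the minimax regret at $\alpha=1$ is $\Theta(\kappa\log(eT/\kappa))$ for all $T\ge\kappa$. We also determine it for every $\alpha<1$, and we show that it is bounded in $T$ for $\alpha>1$. In that last case a factor $\log\kappa$ separates our upper and lower bounds.

The main obstacle is that errors pass between the stages in both directions. Second-stage mistakes bias the first-stage regression, and first-stage mistakes remove directions from the second-stage design. Uniform error bounds rule this out only after polynomially many rounds in $\kappa$. We instead allow the design to be singular, count its missing directions, and show that the resulting feedback is a contraction.

\subsection{Related Literature}

\paragraph{Dynamic Treatment Regimes.}
The model and assumptions are those of \citet{hk}, whose bound is the best we know of under these assumptions. \citet{hku} obtain fast offline rates from a margin condition. We fit the first stage to the observed outcome under a learned second-stage rule. This is the approach of policy search by dynamic programming \citep{psdp}, and its bias is described by the regret decomposition of \citet{murphy}.

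\paragraph{Reinforcement Learning.}
Logarithmic regret is known for linear MDPs with a positive minimum gap \citep{he,zzx}. \citet{papini} obtain constant regret with high probability when the optimal features span the space, assuming a minimum gap and Bellman closure. \citet{dw} derive logarithmic regret from stability properties of continuous control problems. Here only the optimal $Q$-functions are linear, and gaps may be zero or arbitrarily small. Our first-stage regressions are therefore misspecified, and linear extrapolation can amplify misspecification by a factor $\sqrt d$ \citep{lsw}.

\paragraph{Contextual Bandits.}
The one-stage problem was studied by \citet{gz} and \citet{bb}. The closest result on dimension dependence is that of \citet{sz}, who prove matching bounds of order $d\log T$ for $\alpha=1$ and $\kappa\asymp d$. They require $d=O(\log T/\log\log T)$, a small-ball condition, and a condition tying regret to the angular error of the decision boundary. Without the last condition their bound is $O(d^2\log(2d)\log T)$. We need none of the three, although we bound treatment contrasts pointwise where they bound them in mean. \citet{ls} treat sparse models with log-concave contexts. \citet{bbk} obtain bounded one-stage regret for $\alpha>1$ under a covariate diversity condition.

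\paragraph{Techniques.}
Our nested levels with separate samples follow \citet{auer}. Sampling in shrinking bands around a boundary comes from margin-based active learning \citep{bbz}. Testing the design matrix before trusting a greedy rule is the idea of Greedy-First \citep{bbk}. The leave-one-out analysis of leverage scores is due to \citet{fw}; see also \citet{mourtada}. What we add is a regression bound that charges only for the missing directions, and the contraction argument that couples the two stages.

\subsection{Organization}
Section~\ref{sec:problem} states the problem, Section~\ref{sec:alg} the algorithm, and Section~\ref{sec:theory} the upper and lower bounds. Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{app:outline} derives the upper bound from three intermediate results, Appendix~\ref{app:proofs} contains the remaining proofs, and Appendix~\ref{app:M} treats more than two stages.

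\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and use $\wedge,\vee$ for minimum and maximum. The Euclidean and spectral norms are $\|\cdot\|$, the pseudo-inverse is $\dagger$, and $e_a$ is a standard basis vector. Inequalities between measures hold setwise. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the quantities $(\alpha,\gamma,\sigma,B,\Delta)$ defined below. They never depend on $T$, $\kappa$, the dimensions, or the tuning parameter $q$.

\section{The DTR Bandit Problem}\label{sec:problem}

\subsection{Problem Setup}
One unit arrives in each round, and the units' potential trajectories are i.i.d. The learner sees $H_1=X_1$, pulls $A_1\in[2]$, and sees $X_2=X_2(A_1)$. Given $H_2=(X_1,A_1,X_2)$, it pulls $A_2\in[2]$ and receives $Y=Y(A_1,A_2)$. A \emph{regime} $\pi=(\pi_1,\pi_2)$ is a possibly randomized way of choosing the two arms. An algorithm selects each round's regime from past observations.

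The \emph{uniform regime} chooses each arm by a fair coin. Let $\mu_m$ be the law of $H_m$ under it. Summing over the values of $A_1$ shows that, under every regime,
\begin{equation}\label{eq:dom}
\text{law of }H_m\ \le\ 2^{m-1}\mu_m.
\end{equation}

\subsection{$Q$-Functions and Regret}
Let $Q_2(h,a)=\E[Y\mid H_2=h,A_2=a]$ and $Q_1(h,a)=\E[\max_{a'}Q_2(H_2,a')\mid H_1=h,A_1=a]$. Define the contrast and the loss at stage $m$ by
\[
D_m(h)=Q_m(h,1)-Q_m(h,2),\qquad \ell_m(h,a)=\max_{a'}Q_m(h,a')-Q_m(h,a).
\]
With residuals $\eta_1=\max_aQ_2(H_2,a)-Q_1(H_1,A_1)$ and $\eta_2=Y-Q_2(H_2,A_2)$, we have
\begin{equation}\label{eq:Y}
Y=Q_1(H_1,A_1)+\eta_1+\eta_2-\ell_2(H_2,A_2).
\end{equation}
The regret $R_T$ is the expected reward lost in $T$ rounds relative to an optimal regime. By \eqref{eq:Y},
\[
R_T=\E\sum_{t=1}^T\big[\ell_1(H_{t,1},A_{t,1})+\ell_2(H_{t,2},A_{t,2})\big].
\]

\subsection{Assumptions}
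The feature maps $\psi_m(h)\in\mathbb R^{d_m}$ are known and are scaled so that $\|\psi_m\|\le1$. Put $x_m(h,a)=e_a\otimes\psi_m(h)\in\mathbb R^{2d_m}$. Each assumption is imposed at every stage $m$.

\begin{assumption}[Linear $Q$-functions]\label{as:lin}
$Q_m(h,a)=\beta_m^\top x_m(h,a)$ for an unknown $\beta_m$, and $|D_m|\le B$. Under every regime, $\E[e^{s\eta_m}\mid H_m,A_m]\le e^{\sigma^2s^2/2}$ for all real $s$.
\end{assumption}

\begin{assumption}[Margin]\label{as:margin}
For some $\alpha,\gamma>0$ and all $s>0$, $\mu_m(0<|D_m|\le s)\le\gamma s^\alpha$.
\end{assumption}

\begin{assumption}[Positive-definiteness]\label{as:pd}
Let $(H_j^*,A_j^*)$ be the trajectory of an optimal regime and $x_m^*=x_m(H_m^*,A_m^*)$. For some $\Delta>0$,
\[
\E\big[x_m^*x_m^{*\top}\,\ind\{|D_j(H_j^*)|>\Delta\text{ for all }j\le m\}\big]\succeq I/\kappa.
\]
\end{assumption}

These follow from Assumptions 1--3 of \citet{hk}. In their notation, divide the features by $x_{\max}$ and take
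\[
B=2b_{\max}x_{\max},\quad \alpha=\alpha_1\wedge\alpha_2,\quad \gamma=1\vee\gamma_1\vee\gamma_2,\quad \Delta=\Delta_1\wedge\Delta_2,\quad \kappa=\frac{x_{\max}^2}{\phi_1\wedge\phi_2}.
\]
Assumption~\ref{as:pd} forces $\Delta<B$ and, on taking traces, $2d_m\le\kappa$. It remains true when $\kappa$ is increased, so an upper bound on $\kappa$ suffices throughout.

\section{Algorithm}\label{sec:alg}

\subsection{Block Estimators}
A \emph{block} is a run of $n$ rounds under one regime, fixed at the start of the block. Every estimator uses a single block. To fit stage $m$, let $x_1,\dots,x_n$ be the block's stage-$m$ feature vectors and $Y_1,\dots,Y_n$ its final outcomes, and set
\[
V=\sum_{i=1}^nx_ix_i^\top,\qquad \hat\beta=V^\dagger\sum_{i=1}^nx_iY_i,\qquad \hat D(h)=\hat\beta^\top\big(x_m(h,1)-x_m(h,2)\big).
\]
We say that $\hat D$ \emph{favors} arm 1 where $\hat D\ge0$ and arm 2 elsewhere. Let $w(x)=x^\top V^\dagger x$ if $x$ is in the range of $V$, and $w(x)=\infty$ otherwise. The block's \emph{uncertain set} is
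\[
U=\big\{h:\ \max\nolimits_a w(x_m(h,a))>256\kappa/n\big\}.
\]

\subsection{Running the Algorithm}
The algorithm, \textsc{BandDTR}, takes as inputs $\Delta$, $\kappa$ and a positive integer $q$. It does not use $T$ or $\alpha$. It starts from any deterministic regime $\pi^0$, and epoch $k=1,2,\dots$ produces a deterministic regime $\pi^k$. Let $L=\lceil2\log_2\kappa\rceil$. For $0\le i\le k$ put
\begin{gather*}
N_k=q4^k,\qquad n_{k,i}=q4^i(k-i+1),\qquad g_i=\Delta2^{-i-1},\\
\omega_k=\begin{cases}1,&k\le L,\\k^{-2},&k>L,\end{cases}\qquad
p_{k,i}=\begin{cases}\omega_k/(2k),&i=0,\\ \tfrac12(k-i+1)^{-3},&i\ge1.\end{cases}
\end{gather*}

Each epoch has a default regime $\rho^k$, called the \emph{anchor}. It builds $\pi_1^k$ through levels $i=0,\dots,k$. The \emph{band} $\cB_i$ is the set of first-stage histories that have no assigned arm when level $i$ begins; $\cB_0$ is the whole space.

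\emph{Level $i$} is a block of $n_{k,i}$ rounds with a given second-stage rule. If $H_1\in\cB_i$, then with probability $p_{k,i}$ the first arm is drawn uniformly. In all other cases it follows the anchor. After fitting $\hat D_i$ at stage 1, we assign the favored arm to each $h\in\cB_i$ with $|\hat D_i(h)|>g_i$. At the last level $i=k$ we assign the favored arm to all of $\cB_k$.

Epoch $k$ has four steps.
\begin{enumerate}
\item \textbf{Anchor.} If $k\le L$, set $\rho^k=\pi^{k-1}$. If $k>L$, play a \emph{test block} of $N_k$ rounds under $\pi^{k-1}$. The test passes if $\lambda_{\min}(V)\ge N_k/(4\kappa)$ at both stages. Set $\rho^k=\pi^{k-1}$ if it passes, and let $\rho^k$ be the uniform regime otherwise.

\item \textbf{Coarse levels.} Run the levels $i<\lceil k/2\rceil$ with second-stage rule $\pi_2^{k-1}$. The \emph{provisional rule} plays the arms assigned so far and is uniform on $\cB_{\lceil k/2\rceil}$.

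\item \textbf{Second stage.} Play two blocks of $N_k$ rounds.
\begin{enumerate}
\item In the \emph{pilot block}, a round follows the uniform regime with probability $\omega_k4^{-k}$ and the anchor otherwise. Fit $\hat D^{\rm pilot}$ at stage 2, and let $U_k$ be its uncertain set.
\item In the \emph{repair block}, a round follows the uniform regime with probability $\omega_k4^{-k}$, is a \emph{probe} with probability $k4^{-k}$, and follows the anchor otherwise. In a probe, a fair coin decides whether $A_1$ follows the anchor or the provisional rule. Then $A_2$ is uniform if $H_2\in U_k$, and is the arm favored by $\hat D^{\rm pilot}$ otherwise. Fit $\hat D^{\rm repair}$ at stage 2.
\end{enumerate}
Let $\pi_2^k$ play the arm favored by $\hat D^{\rm repair}$ on $U_k$ and by $\hat D^{\rm pilot}$ elsewhere.

\item \textbf{Fine levels.} Run the levels $i=\lceil k/2\rceil,\dots,k$ with second-stage rule $\pi_2^k$. The assigned arms define $\pi_1^k$.
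\end{enumerate}

\subsection{Explaining the Algorithm}
Epoch $k$ aims to estimate contrasts to accuracy $\varepsilon_k=2^{-k}$. By \eqref{eq:Y}, the bias in a first-stage regression is the second-stage loss. The margin condition makes its mean square about $\varepsilon_k^{2+\alpha}$, which is smaller than the squared estimation error $\varepsilon_k^2$. Least squares controls this bias only on the distribution it was fitted to, so we randomize inside the band on which each estimate will be used. This is cheap because the two arms are nearly tied there.

The anchor supplies most of the information. If it makes clear mistakes on a fraction $u$ of the units, its design misses $O(\kappa u)$ directions. About $q$ uniform rounds reduce the resulting error to $O(\kappa u/q)$, a contraction when $q/\kappa$ is a large constant. Probes reduce it by a further factor $k$ on the histories that the learned regime will visit. After $L$ epochs the anchor is unlikely to miss any direction, so the test takes over and the expected number of uniform rounds becomes summable.

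\section{Theoretical Guarantees}\label{sec:theory}

Define $f_\alpha(x)=x$ for $0<x<1$ and, for $x\ge1$,
\[
f_\alpha(x)=\begin{cases}x^{(1-\alpha)/2},&\alpha<1,\\ \log(ex),&\alpha=1,\\ 1,&\alpha>1.\end{cases}
\]

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:lin}--\ref{as:pd} hold. There are constants $C_0,C$, depending only on $(\alpha,\gamma,\sigma,B,\Delta)$, such that \textsc{BandDTR} with $q\ge C_0\kappa$ satisfies, for every $T\ge1$,
\[
R_T\le\begin{cases}Cq\,f_\alpha(T/q),&\alpha\le1,\\ Cq\,f_\alpha(T/q)\log\kappa,&\alpha>1.\end{cases}
\]
In particular, for $q=\lceil C_0\kappa\rceil$ and $T\ge\kappa$,
\[
R_T=\begin{cases}O\big(\kappa^{\frac{1+\alpha}2}T^{\frac{1-\alpha}2}\big),&\alpha<1,\\ O\big(\kappa\log(eT/\kappa)\big),&\alpha=1,\\ O(\kappa\log\kappa),&\alpha>1.\end{cases}
\]
\end{theorem}

Theorem 1 of \citet{hk} is stated at $\alpha=1$ as $O(d(\log d)^{3/2}\log T+(d\log d)^2)$, with $x_{\max}$ and $\phi_m$ treated as constants. Since $2d\le\kappa$, these cannot stay fixed as $d$ grows, so we compare with their explicit bound. Take $\phi_1=\phi_2$ and let $x_{\max}$ be the smallest valid norm bound, so that their coordinate bound $x_\infty$ satisfies $dx_\infty^2\ge x_{\max}^2$. Their constants then satisfy $C_1^{-1}=\Omega(\kappa^4)$ and $\tilde C_2=\Omega(\kappa^4\log d)$, and their bound is at least of order
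\[
\kappa^{2(1+\alpha)}(\log d)^{\frac{\alpha+2}2}f_\alpha(T)+\kappa^4\log d\,\log T+\kappa^8(\log d)^2.
\]
For $\alpha\le1$, Theorem~\ref{thm:upper} lowers the leading coefficient to $\kappa^{(1+\alpha)/2}$ and removes the other two terms. For $\alpha>1$ it removes the growth in $T$. The next result limits any further improvement.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa_0$ with the following property. For every $\alpha>0$, $\kappa\ge\kappa_0$, $T\ge1$ and every algorithm, some instance satisfies Assumptions~\ref{as:lin}--\ref{as:pd} with $\sigma=1$, $B=3$, $\Delta=1/4$, $\gamma=2^\alpha$ and $d_1,d_2\asymp\kappa$, and has
\[
R_T\ge c_\alpha\,\kappa\,f_\alpha(T/\kappa),
\]
where $c_\alpha>0$ depends only on $\alpha$.
\end{theorem}

These instances also satisfy the original assumptions of \citet{hk}; after rescaling, they have $x_{\max}\asymp\sqrt d$ with $b_{\max},\phi_1,\phi_2$ of order one. Thus the minimax regret over this class is $\Theta(\kappa f_\alpha(T/\kappa))$ for every $\alpha\le1$, uniformly in $T$ and $\kappa$.

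\section{Conclusions and Future Directions}\label{sec:conclusion}
We have determined the minimax regret of the two-stage DTR bandit in $(T,\kappa)$ for $\alpha\le1$, and shown that it is bounded in $T$ for $\alpha>1$. We do not know whether the factor $\log\kappa$ in the latter case is necessary. Our lower bound uses $d\asymp\kappa$, so smaller regret may be possible when $d\ll\kappa$. We have not optimized the dependence on $(\gamma,\sigma,B,\Delta)$.

Appendix~\ref{app:M} shows that with $M$ stages the leading coefficient is still of order $\kappa^{(1+\alpha)/2}$, so the conditioning of successive stages does not multiply. That result has an additive term polynomial in $\kappa$, whose optimal size for $M\ge3$ remains open.

\appendix

\section{Regret Upper Bound Analysis}\label{app:outline}

We state three intermediate results and deduce Theorem~\ref{thm:upper} from them. If $\alpha>2$, Assumption~\ref{as:margin} also holds with exponent $2$ and constant $\gamma\vee1$, and the claimed bound is unchanged. We therefore assume $\alpha\le2$ throughout the proof of Theorem~\ref{thm:upper}.

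\subsection{Missing Directions}
For a regime $\pi$, let $\Sigma_m(\pi)$ be the second-moment matrix of $x_m(H_m,A_m)$. Its \emph{deficit} is
\[
\zeta(\pi)=\frac1\kappa\max_m\#\Big\{\text{eigenvalues of }\Sigma_m(\pi)\text{ below }\frac1{16\kappa}\Big\}\le1.
\]
For deterministic $\pi$, let $u(\pi)=\sum_m\mu_m\{h:\ell_m(h,\pi_m(h))>\Delta\}$.

\begin{lemma}\label{lem:cover}
The uniform regime has deficit zero. For deterministic $\pi$ and a test block of $n$ rounds under $\pi$:
\begin{enumerate}
\item[(a)] $\zeta(\pi)\le4u(\pi)$;
\item[(b)] if $u(\pi)\le1/(4\kappa)$, the test fails with probability at most $2\kappa e^{-n/(16\kappa)}$;
\item[(c)] if $\zeta(\pi)>0$, the test passes with probability at most $e^{-n/(8\kappa)}$.
\end{enumerate}
\end{lemma}

\subsection{Least Squares with Bias and a Singular Design}
For a stage-$m$ estimate $\hat D$ and a threshold $g>0$, define the \emph{failure set}
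\[
F(\hat D,g)=\big\{h:\ |\hat D(h)-D_m(h)|\ge\tfrac12\big(|D_m(h)|\vee g\big)\big\}.
\]

\begin{proposition}\label{prop:ols}
Fit stage $m$ on a block of $n$ rounds in which $(H_m,A_m)$ has law $P$. Suppose that $P$ dominates one half of the law of $(H_m,A_m)$ under a regime $\rho$. Let $\nu\le2\mu_m$ be a measure with $P\ge p\,\nu\otimes\mathrm{Unif}[2]$ for some $p>0$. Put $b^2=\E\,\ell_2(H_2,A_2)^2$ if $m=1$, and $b=0$ if $m=2$. Let $0<g\le B$ and
\[
\tau=\frac n{64\kappa},\qquad y=\frac{g^2\tau}{1024\sigma^2},\qquad\bar\zeta=\zeta(\rho)+e^{-\tau/4}.
\]
If $\tau\ge4$ and $y\ge1$, then $\E\,\nu(U)\le\bar\zeta/p$ and, for $r\in\{1,2\}$,
\begin{equation}\label{eq:ols}
\E\int_{F(\hat D,g)}|D_m|^r\,d\nu\le Cg^{r+\alpha}e^{-y}+\frac{Cg^{r-2}}p\Big(b^2+\frac{\kappa\bar\zeta}n\Big).
\end{equation}
The term $\kappa\bar\zeta/n$ can be omitted if the integral is over $F(\hat D,g)\setminus U$.
\end{proposition}

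\subsection{Accuracy of the Learned Rules}

\begin{proposition}\label{prop:acc}
Suppose $q\ge C_0\kappa$ with $C_0$ sufficiently large. Let $k\ge1$, $0\le i\le k$, $j=k-i+1$ and $\varepsilon_k=2^{-k}$.
\begin{enumerate}
\item[(a)] The expected per-round regrets of $\pi^k$ and $\rho^k$ are at most $C\varepsilon_k^{1+\alpha}$.
\item[(b)] At level $i$ of epoch $k$, the expected second-stage loss per round is at most $Cj\varepsilon_k^{1+\alpha}$, and $\E\int_{\cB_i}|D_1|\,d\mu_1\le C2^{-i(1+\alpha)}$.
\item[(c)] The expected regret of a probe in epoch $k$ is at most $Ck2^{-k(\alpha\wedge1/2)}$.
\end{enumerate}
\end{proposition}

\subsection{Regret Upper Bound}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $T<q$, use $R_T\le2BT$. Otherwise let $K$ be the epoch containing round $T$. Epoch lengths are deterministic and $4^{K-1}\le T/q$. Since losses are nonnegative, it suffices to bound the regret of the first $K$ complete epochs. We split the regret of epoch $k$ into four parts and apply Proposition~\ref{prop:acc}, writing $j=k-i+1$.
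\begin{enumerate}
\item Test rounds, and anchor rounds in the pilot and repair blocks, cost at most $CN_k\varepsilon_k^{1+\alpha}=Cq2^{k(1-\alpha)}$.
\item The other rounds of the pilot and repair blocks consist, in expectation, of $2q\omega_k$ uniform rounds and $qk$ probes. They cost at most $Cq\omega_k+Cqk^22^{-k(\alpha\wedge1/2)}$.
\item In the levels, the anchor's first-stage losses and all second-stage losses cost at most
\[
C\sum_in_{k,i}\,j\,\varepsilon_k^{1+\alpha}\le Cq2^{k(1-\alpha)}\sum_{j\ge1}j^24^{-j}\le Cq2^{k(1-\alpha)}.
\]
\item Randomization in the band at level $i$ costs at most $Cn_{k,i}p_{k,i}2^{-i(1+\alpha)}$. This is at most $Cq\omega_k$ for $i=0$ and $Cq2^{i(1-\alpha)}j^{-2}$ for $i\ge1$.
\end{enumerate}
In the fourth part, sum first over $k\ge i$ and use $\sum_jj^{-2}<\infty$. The probe costs are summable in $k$, and $\sum_{k\le K}\omega_k\le(K\wedge L)+1$. Hence
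\[
R_T\le Cq\Big(\sum_{k=1}^K2^{k(1-\alpha)}+(K\wedge L)\Big).
\]
The bracket is at most $C2^{K(1-\alpha)}$ for $\alpha<1$, at most $2K$ for $\alpha=1$, and at most $C\log\kappa$ for $\alpha>1$. Substituting $4^{K-1}\le T/q$ completes the proof.
\end{proof}

\section{Omitted Proofs}\label{app:proofs}

We use the following form of the matrix Chernoff bound. Let $S$ be a sum of independent positive semidefinite matrices of norm at most one and dimension at most $\kappa$. Then $\E\tr e^{-S}\le\tr\exp(-(1-e^{-1})\E S)$ \citep[Lemmas 3.5.1 and 5.4.1]{tropp}. Since $1-e^{-1}-\frac12>\frac18$,
\begin{equation}\label{eq:chernoff}
\E S\succeq\lambda I\quad\Longrightarrow\quad\E\,\#\{\text{eigenvalues of }S\text{ below }\lambda/2\}\le\kappa e^{-\lambda/8}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:cover}}
The uniform regime follows the optimal trajectory with probability at least $1/4$. Its matrices therefore dominate $I/(4\kappa)$, and its deficit is zero.

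Run $\pi$ and the optimal regime on the same unit. On the event in Assumption~\ref{as:pd}, the two trajectories agree through stage $m$ unless $\ell_j(H_j^*,\pi_j(H_j^*))>\Delta$ for some $j\le m$. By \eqref{eq:dom}, this exception has probability at most $2u(\pi)$. Thus
\[
\Sigma_m(\pi)\succeq I/\kappa-W,\qquad W\succeq0,\quad\tr W\le2u(\pi).
\]
At most $4\kappa u(\pi)$ eigenvalues of $W$ exceed $1/(2\kappa)$, which gives (a). If $u(\pi)\le1/(4\kappa)$, then $\Sigma_m(\pi)\succeq I/(2\kappa)$, and (b) follows from \eqref{eq:chernoff}.

For (c), some stage has a unit vector $v$ with $v^\top\Sigma_m(\pi)v<1/(16\kappa)$. Passing requires $\sum_i(v^\top x_i)^2\ge n/(4\kappa)$. The summands are independent and lie in $[0,1]$, so this has probability at most
\[
\exp\Big(\frac{(e-1)n}{16\kappa}-\frac n{4\kappa}\Big)\le e^{-n/(8\kappa)}.\tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop:ols}}
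Write $Y_i=\beta_m^\top x_i+\xi_i-b_i$. For $m=1$, by \eqref{eq:Y}, $\xi_i$ is the sum of the two residuals and $b_i$ is the second-stage loss. For $m=2$, $\xi_i$ is the last residual and $b_i=0$. Given the block's stage-$m$ histories and arms, the $\xi_i$ are independent and sub-Gaussian with variance proxy $2\sigma^2$. We need no independence between $b_i$ and $\xi_i$. When $w(x)<\infty$,
\[
x^\top(\hat\beta-\beta_m)=Z(x)-\Xi(x),\qquad Z(x)=x^\top V^\dagger\sum_ix_i\xi_i,\quad\Xi(x)=x^\top V^\dagger\sum_ix_ib_i,
\]
and $Z(x)$ has conditional variance proxy $2\sigma^2w(x)$.

Add an independent round, indexed $0$, with the same law as the others. Let $V_+=V+x_0x_0^\top$ and $\Pi_{il}=x_i^\top V_+^\dagger x_l$ for $0\le i,l\le n$. The matrix $\Pi$ is an orthogonal projection. Put $w_0=w(x_0)$. If $w_0=\infty$ then $\Pi_{00}=1$. Otherwise the Sherman--Morrison formula on the range of $V$ gives
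\begin{equation}\label{eq:sm}
V^\dagger x_0=(1+w_0)V_+^\dagger x_0,\qquad\Pi_{00}=\frac{w_0}{1+w_0}.
\end{equation}

\paragraph{Step I. Large leverage.}
Let $J$ be the number of eigenvalues of $V_+$ below $\tau$. The eigenvectors of $\Sigma_m(\rho)$ with eigenvalue at least $1/(16\kappa)$ span a subspace of codimension at most $\kappa\zeta(\rho)$. The compression of $\E V_+$ to this subspace dominates $2\tau I$. By \eqref{eq:chernoff} and Cauchy interlacing, $\E J\le\kappa\bar\zeta$.

Expand $\Pi_{ii}$ in an eigenbasis of $V_+$. The eigenvalues that are at least $\tau$ together contribute at most $1/\tau$ to each $\Pi_{ii}$. Each remaining nonzero eigenvalue contributes exactly one to $\sum_i\Pi_{ii}$. Hence $\sum_i(\Pi_{ii}-1/\tau)_+\le J$, and exchangeability gives $\E(\Pi_{00}-1/\tau)_+\le\kappa\bar\zeta/n$.

If $w_0>4/\tau$, then $\Pi_{00}\ge(w_0\wedge1)/2$ and $1/\tau\le(w_0\wedge1)/4$. Therefore
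\begin{equation}\label{eq:lev}
\E\big[(w_0\wedge1)\,\ind\{w_0>4/\tau\}\big]\le4\kappa\bar\zeta/n.
\end{equation}
In particular, $w_0>4/\tau$ has probability at most $\tau\kappa\bar\zeta/n=\bar\zeta/64$. For nonnegative $\varphi$, the hypothesis on $\nu$ gives
\begin{equation}\label{eq:change}
\sum_a\int\varphi(h,a)\,d\nu(h)\le\frac2p\int\varphi\,dP.
\end{equation}
Since $4/\tau=256\kappa/n$, we obtain $\E\,\nu(U)\le\bar\zeta/p$.

\paragraph{Step II. Bias.}
Let $\Pi^\circ$ be $\Pi$ with its diagonal set to zero. It is a difference of two matrices lying between $0$ and $I$, so $\|\Pi^\circ\|\le1$. Let $\mathbf b=(b_0,\dots,b_n)$. By \eqref{eq:sm}, $\Xi(x_0)=(1+w_0)(\Pi^\circ\mathbf b)_0$ when $w_0<\infty$. Exchangeability gives
\begin{equation}\label{eq:bias}
\E\big[\Xi(x_0)^2\,\ind\{w_0\le1\}\big]\le\frac4{n+1}\E\|\Pi^\circ\mathbf b\|^2\le4b^2.
\end{equation}

\paragraph{Step III. The failure set.}
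Fix $h$ and let $s=|D_m(h)|\vee g\le B$. If $h\in F(\hat D,g)$, then $|x^\top(\hat\beta-\beta_m)|\ge s/4$ for some $x=x_m(h,a)$. So for this $x$ one of the following holds:
\begin{enumerate}
\item[(i)] $w(x)\le4/\tau$ and $|Z(x)|\ge s/8$;
\item[(ii)] $w(x)\le1$ and $|\Xi(x)|\ge s/8$;
\item[(iii)] $w(x)>1$, or $4/\tau<w(x)\le1$ and $|Z(x)|\ge s/8$.
\end{enumerate}
Case (i) has probability at most $2\exp(-ys^2/g^2)$. Split the histories into $\{0<|D_m|\le g\}$ and the shells $\{2^{l-1}g<|D_m|\le2^lg\}$, $l\ge1$. By Assumption~\ref{as:margin}, case (i) contributes at most
\[
C\sum_{l\ge0}(2^lg)^{r+\alpha}\exp\big(-y4^{(l-1)_+}\big)\le Cg^{r+\alpha}e^{-y}.
\]
The indicator of case (ii) is at most $64s^{-2}\,\Xi(x)^2\ind\{w(x)\le1\}$. Given the design, case (iii) has probability at most $Cs^{-2}(w(x)\wedge1)\ind\{w(x)>4/\tau\}$, by Chebyshev's inequality and $s\le B$. Now use $|D_m(h)|^rs^{-2}\le g^{r-2}$, then \eqref{eq:change}, and then \eqref{eq:bias} and \eqref{eq:lev}. This proves \eqref{eq:ols}. Case (iii) cannot occur for $h\notin U$, which proves the last claim. \hfill$\square$

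\subsection{Proof of Proposition~\ref{prop:acc}}
For $h\notin F(\hat D,g)$ we have two deterministic facts.
\begin{itemize}
\item[(F1)] If $|\hat D(h)|>g$ or $|D_m(h)|\ge g$, the favored arm is optimal. Indeed, otherwise $|\hat D-D_m|=|\hat D|+|D_m|\ge|D_m|\vee g$.
\item[(F2)] If $|\hat D(h)|\le g$, then $|D_m(h)|\le2g$. Indeed, otherwise $|\hat D-D_m|>|D_m|/2$.
\end{itemize}
Put $\delta=\kappa/q$, $z_k=\E\,\zeta(\rho^k)$ and $u_k=\E\,u(\pi^k)$. We apply Proposition~\ref{prop:ols} to each block conditionally on the past, with $\rho=\rho^k$, and then take expectations. This is allowed because every block that we fit follows the anchor, through the fitted stage, with probability at least $1/2$.

Take $C_0\ge2^{10}\vee(2^{20}\sigma^2/\Delta^2)$. For the pilot and repair blocks we use $g=g_k$; then $y\ge4$ and $e^{-\tau/4}\le e^{-4\cdot4^k}\le\omega_k\varepsilon_k^4$. For level $i$ we use $g=g_i$; then $y\ge4j$. Since $n_{k,i}\ge q(k+1)$, level $i$ also has $\kappa/n_{k,i}\le\delta/k$ and $e^{-\tau/4}\le\varepsilon_k^4$. In all cases $\tau\ge4$. Recall that $\varepsilon_k^4\le\varepsilon_k^{2+\alpha}$.

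\paragraph{Step I. The second stage.}
Let $\nu_k\le2\mu_2$ be the law of $H_2$ in a probe of epoch $k$. It is determined before the pilot block. Define
\[
G_k^{(r)}=\E\int\ell_2(h,\pi_2^k(h))^r\,d\mu_2,\qquad\bar G_k^{(r)}=\E\int\ell_2(h,\pi_2^k(h))^r\,d\nu_k.
\]
By (F1), $\pi_2^k$ errs only on
\[
\{0<|D_2|<g_k\}\ \cup\ \big(F(\hat D^{\rm pilot},g_k)\setminus U_k\big)\ \cup\ \big(F(\hat D^{\rm repair},g_k)\cap U_k\big).
\]
The first two sets contribute at most $C\varepsilon_k^{r+\alpha}$ to either quantity, by Assumption~\ref{as:margin} and the last claim of Proposition~\ref{prop:ols}. For the third set, apply \eqref{eq:ols} to the repair block twice: with $\nu=\mu_2$ and $p=\omega_k4^{-k}$, and with $\nu$ the restriction of $\nu_k$ to $U_k$ and $p=k4^{-k}$. This gives
\begin{equation}\label{eq:G}
G_k^{(r)}\le C\varepsilon_k^{r-2}\Big(\varepsilon_k^{2+\alpha}+\frac{\delta z_k}{\omega_k}\Big),\qquad
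\bar G_k^{(r)}\le C\varepsilon_k^{r-2}\Big(\varepsilon_k^{2+\alpha}+\frac{\delta z_k}k\Big).
\end{equation}
A probe gives each first-stage arm at least half its probability under the anchor. It also gives probability at least $1/4$ to each arm that the provisional rule can play. Hence, surely,
\begin{equation}\label{eq:probe}
\text{the law of $H_2$ under $\pi_1^k$, and in each fine level of epoch $k$, is at most $4\nu_k$.}
\end{equation}

\paragraph{Step II. The first stage.}
Let $F_i=F(\hat D_i,g_i)$ and $\Phi_{k,i}^{(r)}=\E\int_{\cB_i\cap F_i}|D_1|^r\,d\mu_1$. Let $b_{k,i}^2$ be the unconditional mean squared second-stage loss in a round of level $i$. Apply \eqref{eq:ols} with $\nu$ the restriction of $\mu_1$ to $\cB_i$ and $p=p_{k,i}$. Since $2^{r+\alpha}e^{-4}\le1/2$,
\begin{equation}\label{eq:Phi}
\Phi_{k,i}^{(r)}\le C2^{-j}\varepsilon_k^{r+\alpha}+\frac{C2^{i(2-r)}}{p_{k,i}}\Big(b_{k,i}^2+\frac{\delta(z_k+\varepsilon_k^4)}k\Big).
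\end{equation}
By (F2) and (F1), a history outside $F_0$ with $|D_1|>\Delta=2g_0$ is assigned its optimal arm at level $0$. Markov's inequality then gives
\begin{equation}\label{eq:u}
u_k\le\Delta^{-2}\big(\Phi_{k,0}^{(2)}+G_k^{(2)}\big).
\end{equation}

\paragraph{Step III. Contraction.}
Let $2\le k\le L$. Level $0$ plays a uniform first arm with probability $p_{k,0}=1/(2k)$ and follows $\pi_1^{k-1}$ otherwise. It uses $\pi_2^{k-1}$ at stage 2. By \eqref{eq:probe} and \eqref{eq:G} for epoch $k-1$,
\[
\frac{b_{k,0}^2}{p_{k,0}}\le8k\,\bar G_{k-1}^{(2)}+G_{k-1}^{(2)}\le C\big(k\varepsilon_k^{2+\alpha}+\delta z_{k-1}\big).
\]
Lemma~\ref{lem:cover}(a) gives $z_l\le4u_{l-1}$ for $1\le l\le L$. Combining these bounds with \eqref{eq:G}, \eqref{eq:Phi} and \eqref{eq:u},
\[
u_k\le C_*k\varepsilon_k^{2+\alpha}+C_*\delta\,(u_{k-1}+u_{k-2}),
\]
where $C_*$ does not depend on $C_0$. Enlarge $C_0$ so that $C_*\delta\le2^{-10}$. We have $u_0,u_1\le2$ and $\varepsilon_{k-1}^{2+\alpha}+\varepsilon_{k-2}^{2+\alpha}\le272\,\varepsilon_k^{2+\alpha}$. Induction therefore gives $u_k\le C(k+1)\varepsilon_k^{2+\alpha}$ for $k\le L$.

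For $k>L$, the anchor has positive deficit only if $\pi^{k-1}$ has positive deficit and passes the test. So $z_k\le e^{-N_k/(8\kappa)}\le\omega_k\varepsilon_k^4$ by Lemma~\ref{lem:cover}(c). For every $k\ge1$ we conclude, using \eqref{eq:G}, that
\begin{equation}\label{eq:closed}
z_k/\omega_k\le Ck\varepsilon_k^{2+\alpha},\qquad G_k^{(r)}\le Ck\varepsilon_k^{r+\alpha},\qquad\bar G_k^{(r)}\le C\varepsilon_k^{r+\alpha}.
\end{equation}

\paragraph{Step IV. Conclusions.}
The $r$-th moment of the second-stage loss is at most $2G_{k-1}^{(r)}$ in a coarse level, by \eqref{eq:dom}, and at most $4\bar G_k^{(r)}$ in a fine level, by \eqref{eq:probe}. Coarse levels have $k\le2j$, and $G_0^{(r)}\le B^r$. So in every level this moment is at most $Cj\varepsilon_k^{r+\alpha}$. The case $r=1$ is the first claim of (b). Substituting the case $r=2$ into \eqref{eq:Phi}, and using $1/p_{k,i}\le2j^3$ and \eqref{eq:closed}, gives
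\begin{equation}\label{eq:Phi2}
\Phi_{k,i}^{(1)}\le Cj^42^{-j}\varepsilon_k^{1+\alpha},\qquad\Phi_{k,0}^{(2)}\le Ck^4\varepsilon_k^{2+\alpha}.
\end{equation}
For $i\ge1$, (F2) gives $\cB_i\subseteq\{|D_1|\le2g_{i-1}\}\cup(\cB_{i-1}\cap F_{i-1})$. Assumption~\ref{as:margin} and \eqref{eq:Phi2} give the second claim of (b), which is trivial for $i=0$.

By (F1), $\pi_1^k$ errs only on $\{0<|D_1|<g_k\}\cup\bigcup_i(\cB_i\cap F_i)$. Its expected loss is at most $C\varepsilon_k^{1+\alpha}$ by \eqref{eq:Phi2}. The expected second-stage loss of $\pi^k$ is at most $4\bar G_k^{(1)}$. This proves (a) for $\pi^k$; the same bound is trivial for $\pi^0$.

The anchor differs from $\pi^{k-1}$ only when $k>L$ and the test fails. By \eqref{eq:u}, \eqref{eq:closed} and \eqref{eq:Phi2}, $u_{k-1}\le Ck^4\varepsilon_k^{2+\alpha}$. By Markov's inequality and Lemma~\ref{lem:cover}(b), the test fails with probability at most
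\[
4\kappa u_{k-1}+2\kappa e^{-N_k/(16\kappa)}\le C\kappa k^4\varepsilon_k^{2+\alpha}\le C\varepsilon_k^{1+\alpha},
\]
because $\kappa\le2^{k/2}$. This proves (a) for $\rho^k$.

Finally, consider a probe. The provisional rule agrees with $\pi_1^k$ outside $\cB_{\lceil k/2\rceil}$, so (a) and (b) bound the probe's expected first-stage loss by $C2^{-k/2}$. Its expected second-stage loss outside $U_k$ is at most $C\varepsilon_k^{1+\alpha}$, by Step I. On $U_k$, by Proposition~\ref{prop:ols} and \eqref{eq:closed}, it is at most
\[
2B\,\E\mu_2(U_k)\le C4^k\big(z_k/\omega_k+\varepsilon_k^4\big)\le Ck\varepsilon_k^\alpha.
\]
This proves (c). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}
We combine $N$ copies of a threshold problem of the kind used by \citet{gz}, and apply a two-point testing argument to each copy.

\paragraph{Step I. Instances.}
Let $X_1=(J,v,S)$ have independent components, with $J$ uniform on $[N]$ and $S$ uniform on $\{\pm1,\pm2\}$. With probability $1/2$ the variable $v$ is uniform on $\{\pm1,\pm2\}$. Otherwise it is drawn from a law $\nu_0$ on $[-1,1]$, chosen below. Let $X_2$ be constant. For $\theta\in[-\frac12,\frac12]^N$ and independent $\eta_2\sim\mathcal N(0,1)$, set
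\[
Y=\ind\{A_1=1\}(v-\theta_J)+\ind\{A_2=1\}S+\eta_2.
\]
Then $Q_1(h,a)=\ind\{a=1\}(v-\theta_J)+S_+$, $\eta_1=0$, $D_1=v-\theta_J$ and $D_2=S$. With $z=e_J\otimes(1,v)$, Assumption~\ref{as:lin} holds for
\[
\psi_1=\tfrac13(z,\,S_+),\qquad\psi_2=\tfrac13(e_{A_1}\otimes z,\,S).
\]

To check Assumption~\ref{as:pd}, restrict to the four-point component of $v$, on which both contrasts exceed $\Delta=1/4$ in absolute value. For the diagonal block of a first-stage arm, condition also on the sign of $v$. For that of a second-stage arm, condition on the sign of $S$. Each conditioning event has probability $1/4$. On it, $3\psi_m=(z',R)$ along the optimal trajectory, where $z'$ and $R$ are independent, $\E z'z'^\top\succeq cI/N$, $|R|\le2$ and $\operatorname{Var}R\ge1/4$.

If $Q=\E(y^\top z'+sR)^2$, then $s^2\le4Q$ and $\E(y^\top z')^2\le2Q+8s^2\le34Q$. Hence $Q\ge c(\|y\|^2+s^2)/N$. So Assumption~\ref{as:pd} holds whenever $\kappa\ge\kappa_0N$, for an absolute constant $\kappa_0$. Take $N=\lfloor\kappa/\kappa_0\rfloor$.

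\paragraph{Step II. Two-point bound.}
Put $s_t=\frac14(1\wedge\sqrt{N/t})$. Fix $j\in[N]$, $|v|\le1/4$ and $0<s\le s_t$. Let $\theta^\pm$ agree outside coordinate $j$, with $\theta_j^\pm=v\pm s$. The two instances differ only by a mean shift of $2s$ in rounds with $J=j$ and $A_1=1$. The Kullback--Leibler divergence between their laws for the first $t-1$ rounds is therefore at most $2ts^2/N\le1/8$. Their optimal first arms at $(j,v)$ differ. By Pinsker's inequality, the two probabilities of a wrong first arm in round $t$, given $(j,v)$, sum to at least $3/4$.

\paragraph{Step III. The case $\alpha=1$.}
Let $\nu_0$ be uniform on $[-\frac12,\frac12]$. Assumption~\ref{as:margin} holds with $\gamma=2$ for every $\theta$. Draw $\theta$ uniformly from the cube and pair the values $\theta_j=v\pm s$. The average regret in round $t$ is at least
\[
\frac12\int_{-1/4}^{1/4}\int_0^{s_t}\frac34\,s\,ds\,dv=\frac3{32}s_t^2,
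\]
and $\sum_{t\le T}s_t^2\ge cNf_1(T/N)$.

\paragraph{Step IV. The case $\alpha\ne1$.}
Let $T'=T$ if $\alpha<1$ and $T'=T\wedge N$ if $\alpha>1$. Put $s=s_{T'}$. Let $\nu_0$ have mass $s^\alpha$ at $0$ and its remaining mass at $1$, and draw $\theta$ uniformly from $\{\pm s\}^N$. Then $|D_1|=s$ with probability $s^\alpha/2$ and $|D_1|\ge1/2$ otherwise, so Assumption~\ref{as:margin} holds with $\gamma=2^\alpha$. Each of the first $T'$ rounds has average regret at least $\frac3{16}s^{1+\alpha}$, and $T's^{1+\alpha}\ge c_\alpha Nf_\alpha(T/N)$.

In both cases some $\theta$ has at least the average regret. Since $N\asymp\kappa$, the theorem follows. \hfill$\square$

\section{Extension to Multiple Stages}\label{app:M}

Suppose there are $M$ stages with two arms each. Define $Q_m$ by backward recursion, and define $D_m,\ell_m,\eta_m,\mu_m$ as before. Assumptions~\ref{as:lin}--\ref{as:pd} and \eqref{eq:dom} carry over as written, and \eqref{eq:Y} becomes
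\[
Y=Q_m(H_m,A_m)+\sum_{j\ge m}\eta_j-\sum_{j>m}\ell_j(H_j,A_j).
\]

Start from any deterministic regime and run epochs of size $n=2,4,8,\dots$. Within an epoch, update the rules in the order $m=M,\dots,1$, as follows.
\begin{enumerate}
\item Play a block of $n$ rounds with the old rules in stages $1,\dots,m$ and the new rules in later stages.
\item If its stage-$m$ design has $\lambda_{\min}(V)<n^{1-1/(2M)}$, replace it by a \emph{fallback block} of $n$ further rounds, with uniform arms in stages $1,\dots,m$ and the new rules afterwards.
\item Fit $\hat D_m$. The new stage-$m$ rule plays the favored arm.
\end{enumerate}

\begin{theorem}\label{thm:M}
Under Assumptions~\ref{as:lin}--\ref{as:pd}, this algorithm satisfies, for every $T\ge1$,
\[
R_T\le C_{M,\alpha}\,\gamma\,(\sigma^2\kappa)^{\frac{1+\alpha}2}f_\alpha(T)+C\kappa^{2(M+1)(1+2/\alpha)}.
\]
Here $C_{M,\alpha}$ depends only on $(M,\alpha)$, and $C$ only on $(M,\alpha,\gamma,\sigma,B,\Delta)$.
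\end{theorem}

\begin{proof}
Constants in this proof may depend on $M$. Put
\[
\Gamma^2=8M\sigma^2\kappa\log n,\qquad\bar e=(18\kappa)^{M/2}\,\Gamma/\sqrt n,\qquad\bar N=M2^{M+1}\gamma\,\bar e^{\,\alpha}n+2\log n.
\]
Let $n_0=C_1\kappa^{2(M+1)(1+2/\alpha)}$. Since $\bar e^{\,2}\le C\kappa^{M+1}(\log n)/n$, a large enough $C_1$ ensures that all $n\ge n_0$ satisfy
\begin{equation}\label{eq:n0}
n^{1/(2M)}\ge2^{M+1}\kappa,\quad\kappa e^{-n/(2^{M+3}\kappa)}\le n^{-2},\quad3^M\Gamma n^{-1/4}\le\Delta,\quad M^2\bar e^{\,2}\bar N\le\sigma^2.
\end{equation}
Call a regime \emph{sound} if none of its rules has loss above $\Delta$ at any history.

\emph{Step I. A good event.}
Fix an epoch with $n\ge n_0$. In a block for stage $m$, write $Y_i=\beta_m^\top x_i+\xi_i-b_i$, where $\xi_i$ has conditional variance proxy $M\sigma^2$ and $b_i$ is the total loss after stage $m$. For each block played, each of the following fails with probability at most $n^{-2}$, given the past.
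\begin{enumerate}
\item[(a)] The projection of $(\xi_i)$ on the column space of the design has norm at most $\Gamma$. This is a union bound over at most $\kappa$ orthonormal directions.
\item[(b)] A fallback block has $\lambda_{\min}(V)\ge n/(2^{M+1}\kappa)$. If the old regime is sound, a non-fallback block has $\lambda_{\min}(V)\ge n/(2\kappa)$. Both follow from Assumption~\ref{as:pd}, \eqref{eq:chernoff} and \eqref{eq:n0}.
\item[(c)] At most $\bar N$ rounds have $0<|D_j(H_j)|\le\bar e$ for some $j$. This follows from \eqref{eq:dom}, Assumption~\ref{as:margin} and the scalar Chernoff bound.
\end{enumerate}
Let $\mathcal G$ be the event that none fails. Its complement has probability at most $6M/n^2$.

\emph{Step II. Recovery from any regime.}
Work on $\mathcal G$, and suppose all fitted blocks have $\lambda_{\min}(V)\ge\Lambda$, where $\Lambda\le n$. Let $E_m=\sup_h|\hat D_m(h)-D_m(h)|$. The new stage-$j$ rule has loss at most $E_j$. So, by (a),
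\[
E_m\le2\Lambda^{-1/2}\Big(\Gamma+\sqrt n\sum_{j>m}E_j\Big).
\]
The expression in parentheses grows by a factor of at most $3\sqrt{n/\Lambda}$ from one stage to the preceding one. Hence $E_m\le(9n/\Lambda)^{M/2}\Gamma/\sqrt n$ for all $m$. By (b) and \eqref{eq:n0}, we may always take $\Lambda=n^{1-1/(2M)}$, which gives $E_m\le\Delta$. Thus the new regime is sound on $\mathcal G$, whatever the old regime was.

\emph{Step III. Accuracy after a sound regime.}
Suppose the old regime is sound and $\mathcal G$ holds. Then no fallback block is played and we may take $\Lambda=n/(2\kappa)$, so $E_m\le\bar e$. By (c) and \eqref{eq:n0}, every block has $\sum_ib_i^2\le M^2\bar e^{\,2}\bar N\le\sigma^2$. With $s=\sigma\sqrt{\kappa/n}$, it follows that
\[
|\hat D_m(h)-D_m(h)|\le|Z(h)|+3s,\qquad Z(h)=\big(x_m(h,1)-x_m(h,2)\big)^\top V^{-1}\sum_ix_i\xi_i.
\]
Given any design with $\lambda_{\min}(V)\ge n/(2\kappa)$, the variable $Z(h)$ has variance proxy $4Ms^2$. So the probability that the old regime is sound, $\mathcal G$ holds, and the new rule errs at a fixed $h$ is at most $C_M\exp(-c_MD_m(h)^2/s^2)$, with $C_M,c_M$ depending only on $M$. Integrate over dyadic shells of $|D_m|$, and apply Step II to the previous epoch. For $n\ge2n_0$, each new rule $\pi_m$ satisfies
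\[
\E\int\ell_m(h,\pi_m(h))\,d\mu_m\le C_{M,\alpha}\gamma s^{1+\alpha}+C/n^2.
\]

\emph{Step IV. Summation.}
For $n\ge4n_0$, the last bound holds, up to constants, for both the old and the new rules. A fallback block occurs with probability at most $C/n^2$. By \eqref{eq:dom}, the epoch costs at most
\[
C_{M,\alpha}\gamma(\sigma^2\kappa)^{(1+\alpha)/2}n^{(1-\alpha)/2}+C/n.
\]
The earlier epochs cost at most $Cn_0$ in total. Every epoch that starts by round $T$ has $n\le2T$, and summing over these dyadic values proves the theorem.
\end{proof}

\end{document}
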